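# Finite-time Limits of Gramian Error Bounds for Identifying Stochastic Switched Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study how much of the finite-time gramian can appear in an error bound for identifying a switched linear system from one trajectory of length $T$. States and modes are observed, the noise is Gaussian, and the switching follows a known ergodic Markov chain with at least two modes. The second-moment operator has spectral radius at most one, and the system matrices are otherwise unrestricted. For fixed dimension $n$, chain and confidence, and large $T$, the minimax squared error weighted by the $k$-step gramian is at most of order $T^{-1}(1+k/\log T)^d$, where $d$ is a cycle-packing number determined by $n$ and the transition graph. For i.i.d. switching, $d=2n-1$, and we prove a matching lower bound for all $k\le T$. For $k\le\sqrt T$, we also match the bound on an $L$-mode chain with $d=(2n-1)(L-1)$. For random walks on the edges of a graph, we determine the exponent in this range up to an additive constant independent of $n$. For every chain, the gramian can be used without loss up to a horizon of order $\log T$, and in the worst case no further.

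**Keywords:** Switched linear systems, Identification, Minimax lower bounds, Sample complexity

## 1. INTRODUCTION

A linear system that amplifies its noise is easier to identify. Simchowitz et al. [2] quantified this for the least squares (LS) method. Their error bound decreases with the smallest eigenvalue of the $k$-step gramian, where $k$ may be as large as the trajectory length up to dimensional and logarithmic factors. Gramians also govern the lower bounds of [3] and the prediction risk on new trajectories studied in [4].

For randomly switched systems, the gramian is an average over mode sequences, most of which never occur in the data. It is therefore unclear how much of it an estimator can use.

The work in [5] gives finite-time guarantees under strict mean square stability, [6] gives almost sure rates, and [7] treats deterministic switching. For marginally mean square stable bilinear systems, [8] proves a small-ball condition with $k=1$ and leaves larger $k$ open. Musavi and Dullerud [1] state a counterpart of the bound in [2] for marginally mean square stable switched systems, using the averaged gramian and allowing $k$ nearly as large as $T$.

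This paper determines how far such bounds can go. We prove a bound with $k$ of order $\log T$ that has no log-determinant term and is uniform over the system matrices. We then show that no estimator has such a bound for $k\gg\log T$. In particular, the bound of [1] cannot hold as stated with system-independent constants. Beyond $\log T$ the loss is polynomial, and its degree depends on the cycles of the transition graph rather than on the spectral gap.

The main tool is a uniform growth inequality for gramians. For one fixed system, its proof follows the chain counting behind Rothblum's index theorem [10]; see [11] for the dynamics of completely positive maps. A related uniform bound for worst-case matrix products was conjectured in [12] and is proved in [13]. Our inequality concerns second moments, holds in the semidefinite order, needs no bound on the matrices, and uses the graph. We also draw on two older ideas: rare runs can dominate the moments of a random recursion [9], and redundant lags can remove nonstationary effects from a regression [14].

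Section 2 states the problem, Section 3 gives the results, and Section 4 discusses a two-mode example. The proofs are in the Appendix.

## 2. PROBLEM STATEMENT

### 2.1. Notation

We write $|Z|$, $|Z|_F$ and $\rho(Z)$ for the spectral norm, Frobenius norm and spectral radius. Tuples of symmetric matrices are ordered by $\preceq$ componentwise. The $b\times b$ upper triangular Jordan block with eigenvalue one is $J_b$, and $J=J_n$. Thus $(J_b^t)_{1b}=\binom{t}{b-1}$.

Unless stated otherwise, the positive constants $c,C,m_0,T_0$ depend only on the dimension $n$, the transition matrix $P$ and the confidence parameter $\delta$. The symbol $\asymp$ denotes equality up to such constants.

### 2.2. Problem Statement

Consider

$$x_{t+1}=A_{\phi_t}x_t+\eta_t,\qquad x_0=0, \tag{1}$$

where $x_t\in\mathbb R^n$ and the $\eta_t$ are i.i.d. $\mathcal N(0,I)$. Noise covariance $\sigma^2I$ reduces to this case by scaling. The signal $\phi_t\in\{1,\dots,L\}$, with $L\ge2$, is an irreducible and aperiodic discrete-time Markov chain (DTMC), independent of the noise. Its transition matrix $P$ is known and its initial distribution is arbitrary.

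Let $\pi$ be the stationary distribution, $\pi_{\min}$ its smallest entry, and $p$ the smallest positive entry of $P$. A word $w=(l_1,\dots,l_t)$ is *admissible* if its stationary probability $\pi(w)$ is positive. Put $A_w=A_{l_t}\cdots A_{l_1}$.

With stationary switching, define the gramians

$$\Gamma_{k,l}=\mathbb E_\pi\big[x_kx_k^\top\mathbb 1\{\phi_k=l\}\big],\qquad \bar\Gamma_k=\sum_l\Gamma_{k,l}.$$

For i.i.d. switching, $\Gamma_{k,l}=\pi_l\bar\Gamma_k$. In general, the tuple $\Gamma_k=(\Gamma_{k,l})_l$ satisfies

$$\Gamma_k=\sum_{t<k}\mathcal L^t\Pi,\qquad (\mathcal LX)_j=\sum_iP_{ij}A_iX_iA_i^\top,\qquad \Pi=(\pi_lI)_l .$$

Let $\mathcal S$ be the set of systems $A=(A_1,\dots,A_L)$ with $\rho(\mathcal L)\le1$. These are the systems for which

$$\operatorname{tr}\bar\Gamma_k=n+\sum_{1\le \text{length}(w)<k}\pi(w)|A_w|_F^2 \tag{2}$$

grows at most polynomially. The set $\mathcal S$ contains all marginally mean square stable systems. Our lower bounds use only strictly stable ones, with $\rho(\mathcal L)<1$.

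An estimator $\hat A$ observes $x_0,\dots,x_{T+1}$ and $\phi_0,\dots,\phi_T$. We measure its error by

$$\mathcal R_k(\hat A,A)=\sum_l\big|(\hat A_l-A_l)\Gamma_{k,l}^{1/2}\big|_F^2 .$$

This is the excess one-step prediction error at time $k$ of a new trajectory with stationary switching. It dominates $\lambda_{\min}(\Gamma_{k,l})|\hat A_l-A_l|^2$, so a bound $\mathcal R_k\le C/T$ gives a bound of the type in [1, 2].

Fix $\delta\in(0,1/3]$. Our objective is to determine

$$\mathcal R^*(T,k)=\inf\Big\{\epsilon:\ \text{some }\hat A\text{ satisfies }\sup_{A\in\mathcal S}\mathbb P_A\big[\mathcal R_k(\hat A,A)>\epsilon\big]\le\delta\Big\}.$$

## 3. ANALYSIS

We first define the exponent.

**Definition 1:** Two modes belong to the same *class* if their columns in $P$ have the same support. Write $[j]$ for the class of $j$. The *class graph* $H$ has an edge $[i]\to[j]$ whenever $P_{ij}>0$. Let $d$ be the largest size of a list of directed cycles of $H$ in which each class lies on at most $2n-1$ of the listed cycles. Loops count as cycles, and repetitions are allowed.

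Let $\nu$ be the fractional cycle-packing number of $H$, that is, the largest total weight that can be placed on its cycles with weight at most one through each vertex. Then $2n-1\le d\le(2n-1)\nu$.

**Lemma 1:** For every $A\in\mathcal S$ and all $k\ge m\ge m_0$,

$$\Gamma_k\preceq C\,(k/m)^d\,\Gamma_m .$$

The constant does not depend on $A$. It comes from a compactness argument, so we do not obtain its dependence on $n$ and $P$.

The next lemma is borrowed from [15] (Theorem 1).

**Lemma 2:** Let $(\mathcal F_t)$ be a filtration. Let $u_t\in\mathbb R^n$ be $\mathcal F_{t-1}$-measurable, and let $\xi_t$ be $\mathcal F_t$-measurable and $\mathcal N(0,1)$ given $\mathcal F_{t-1}$. Put $S=\sum_{t\le T}\xi_tu_t$ and $U=\sum_{t\le T}u_tu_t^\top$. For fixed $V\succ0$ and $\delta'\in(0,1)$, with probability at least $1-\delta'$,

$$S^\top(V+U)^{-1}S\le\log\det(I+V^{-1}U)+2\log(1/\delta').$$

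Our estimator adds a lagged state to the LS problem, with a separate coefficient for each recent mode history. Set

$$m=\Big\lfloor\frac{\log T}{10\log(1/p)}\Big\rfloor,\qquad w_t=(\phi_{t-m},\dots,\phi_t),$$

and let

$$\hat A_l\in\operatorname*{argmin}_{F}\ \min_{(F_w)_w}\sum_{m\le t\le T:\ \phi_t=l}\big|x_{t+1}-Fx_t-F_{w_t}x_{t-m}\big|^2 . \tag{3}$$

**Theorem 1:** There is an absolute constant $C_0$ such that, for $T\ge T_0$, every $A\in\mathcal S$ and every mode $l$, the estimator (3) satisfies

$$\big|(\hat A_l-A_l)\Gamma_{m,l}^{1/2}\big|\le C_0\sqrt{\frac{n+\log(1/\delta)}{T}} \tag{4}$$

with probability at least $1-\delta$. Moreover, for all $k\ge1$,

$$\mathcal R^*(T,k)\le\frac CT\Big(1+\frac{k}{\log T}\Big)^{d}. \tag{5}$$

The estimator (3) attains (5), and ordinary LS attains it up to a factor $\log T$.

The lower bounds come from systems whose gramian grows quickly although the state regularly forgets its past.

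**Definition 2:** A system is *resettable* if $A_w=0$ for some admissible word $w$. A *witness of order* $e\ge1$ is a resettable $A\in\mathcal S$ with $\liminf_k k^{-e}\operatorname{tr}\bar\Gamma_k>0$.

**Theorem 2:** If a witness of order $e$ exists, then for $T\ge T_0$ and $1\le k\le\sqrt T$,

$$\mathcal R^*(T,k)\ge\frac cT\Big(1+\frac{k}{\log T}\Big)^{e}. \tag{6}$$

Here $c$ and $T_0$ may also depend on the witness.

We now apply these results to the two kinds of switching.

### 3.1. i.i.d. case

All modes form one class, so $d=2n-1$. The same holds whenever all entries of $P$ are positive.

**Theorem 3:** If all entries of $P$ are positive, then for $T\ge T_0$ and $1\le k\le T$,

$$\mathcal R^*(T,k)\asymp\frac1T\Big(1+\frac{k}{\log T}\Big)^{2n-1}.$$

### 3.2. DTMC case

Forbidden transitions can increase the exponent. We consider two families.

In a *repair chain*, each mode $l<L$ is followed by $l$ or $l+1$, both with positive probability, and mode $L$ is followed by mode $1$. Its multiplicative symmetrization $P^*P$ is irreducible, as assumed in [1].

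In an *edge walk*, the modes are the edges of a directed multigraph, and $P_{ll'}>0$ exactly when $l'$ starts where $l$ ends. The classes correspond to the vertices, and $H$ is the given graph with parallel edges merged. The complete graph with loops describes dynamics that depend on the last two symbols of an i.i.d. source.

**Theorem 4:** Let $T\ge T_0$ and $1\le k\le\sqrt T$.

(a) For every $P$, (6) holds with $e=2n-1$. This equals $d$ if one class lies on every cycle of $H$.

(b) For a repair chain, (6) holds with $e=d=(2n-1)(L-1)$.

(c) For an edge walk on $q$ vertices, (6) holds with some $e\ge(2n-1)\nu-5q^2\ge d-5q^2$. On the complete graph with loops, it holds with $e=d=(2n-1)q$.

We do not claim that $d$ is the exact exponent for every chain.

### 3.3. Asymptotic Bound

The quantity $\mathcal R^*(T,k)$ is nondecreasing in $k$. Hence Theorems 1 and 4(a) show, for every chain and every sequence $k_T$, that

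$$\mathcal R^*(T,k_T)=O(1/T)\quad\Longleftrightarrow\quad k_T=O(\log T).$$

Whenever $e=d\ge3$ in Theorem 4, we also have

$$\mathcal R^*(T,k_T)\to0\quad\Longleftrightarrow\quad k_T=o(T^{1/d}\log T).$$

For $n=3$, this prediction horizon is $T^{1/5}\log T$ under i.i.d. switching with any number $L\ge2$ of modes. For a repair chain with five modes it is $T^{1/20}\log T$.

## 4. A TWO-MODE EXAMPLE

Let $n=1$, let the switching be i.i.d. and uniform on two modes, and take $A=(\sqrt2,0)$. Then $\bar\Gamma_k=k$, as for a random walk. The term of length $t$ in (2) comes from a run of $t$ ones, which has probability $2^{-t}$. A typical trajectory contains no run much longer than $\log_2T$, so it receives no excitation from the later terms.

Now apply Theorem 1 of [1] to scalar systems in $\mathcal S$ under this switching. Since $\bar\Gamma_T/\bar\Gamma_k\le T/k$, its block-length condition permits $k=\lfloor cT\rfloor$. With system-independent constants, it would give $\mathcal R^*(T,k)=O(1/T)$. Theorem 3 shows that the true order is $1/\log T$.

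The discrepancy comes from the small-ball condition stated without proof in the appendix of [1], which uses the averaged gramian after conditioning on the mode sequence. Inequality (4) is a valid replacement.

## APPENDIX

**Proof:** (proof of Lemma 1) The operator $\mathcal L$ acts on $\mathcal H=(\mathbb R^{n\times n})^L$, which has dimension $D=n^2L$. For $\gamma>0$, put

$$G(\gamma)=(1+\gamma-\mathcal L)^{-1}\Pi=\sum_{t\ge0}(1+\gamma)^{-t-1}\mathcal L^t\Pi .$$

Steps 1–4 prove that

$$G(\gamma)\preceq C(\beta/\gamma)^d\,G(\beta),\qquad 0<\gamma\le\beta\le1. \tag{7}$$

The idea is that a failure of (7) produces a limiting operator with a Jordan block larger than the graph allows.

*Step 1: doubling.* Fix a mode $l$ and $v\ne0$, and let $g(\gamma)=v^\top G_l(\gamma)v$. This function is positive and decreasing. Write $g=f_1/f_2$, where $f_2(z)=\det(1+z-\mathcal L)$ and $\deg f_1<D$.

The roots of $f_2$ have nonpositive real part. Hence $f_2$ is positive and increasing on $(0,\infty)$, and $f_2(2\gamma)\le4^Df_2(\gamma/2)$. Rescaling and the equivalence of norms on polynomials of degree less than $D$ give

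$$f_1(\gamma/2)\le C\max_{[\gamma,2\gamma]}|f_1|\le Cg(\gamma)f_2(2\gamma).$$

Therefore

$$G(\gamma/2)\preceq C\,G(\gamma). \tag{8}$$

*Step 2: locating a steep stretch.* Fix $M\ge2$. Call $\alpha\in(0,1]$ *regular* if $\alpha\le1/M$ and no root of $f_1f_2$ has modulus in $[\alpha/M,\alpha M]$. For regular $\alpha$, let $e(\alpha)$ be the number of roots of $f_2$ in $|z|<\alpha$ minus the corresponding number for $f_1$, counted with multiplicity.

The regular points form at most $2D+1$ intervals. On each, $e(\alpha)$ is constant, and factoring $f_1$ and $f_2$ shows that $\alpha^{e(\alpha)}g(\alpha)$ varies by a factor at most $3^{2D}$. The other points form at most $2D+1$ intervals of total logarithmic length at most $(4D+1)\log M$. By (8), $g$ varies on each of these by a factor bounded in terms of $M$ and $D$.

Thus (7) holds if, for some $M$, we have $e(\alpha)\le d$ at all regular points for all choices of $A,l,v$. Suppose this is false for every $M$. Letting $M\to\infty$ along a subsequence, we obtain systems in $\mathcal S$, vectors $v$, points $\alpha\to0$, a fixed mode $l$ and a fixed integer $e>d$ such that

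$$g(\alpha z)/g(\alpha)\to z^{-e}\quad\text{uniformly on the complex disc }|z-1|\le1/2. \tag{9}$$

*Step 3: the limiting operator.* Call a map on $\mathcal H$ *completely positive* if it has the form

$$X\mapsto\Big(\sum_{i,\mu}B^{ij}_\mu X_i(B^{ij}_\mu)^\top\Big)_j .$$

Such a map is determined linearly by the positive semidefinite matrices $\sum_\mu\operatorname{vec}(B^{ij}_\mu)\operatorname{vec}(B^{ij}_\mu)^\top$. These maps therefore form a closed cone, and a family of them is bounded if its values at the identity tuple are bounded.

Both $\mathcal L$ and $\Psi=\alpha(1+\alpha-\mathcal L)^{-1}$ are completely positive. By the definition of classes,

$$(\mathcal LX)_j\succeq p\,(\mathcal LX)_{j'}\quad\text{if }X\succeq0\text{ and }[j]=[j']. \tag{10}$$

Likewise $\pi_j\ge p\pi_{j'}$. So $G=G(\alpha)$, which solves $(1+\alpha)G=\Pi+\mathcal LG$, satisfies $G_j\succeq pG_{j'}$ within each class.

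For each class $u$, let $K_u=\sum_{j\in u}G_j$. Change coordinates by $X_j\mapsto K_{[j]}^{-1/2}X_jK_{[j]}^{-1/2}$, keeping the same symbols. This preserves complete positivity, spectra and (10). Now $(p/L)I\preceq G_j\preceq I$. Transform $v$ accordingly and scale it so that $v^\top G_lv=1$.

The resolvent identity gives

$$G(\alpha z)=\sum_{t\ge0}(1-z)^t\,\Psi^tG,\qquad |1-z|<1. \tag{11}$$

Taking $z=1/2$ and using (8) yields $\Psi G\preceq CG$. Also $\mathcal LG\preceq2G$. Hence $\mathcal L,\Psi,G,v$ converge along a subsequence, and from now on these symbols denote the limits. The limit $\mathcal L$ still satisfies (10), and its coefficients from $i$ to $j$ vanish when $P_{ij}=0$.

Passing to the limit in $(1+\alpha-\mathcal L)\Psi=\alpha\,\mathrm{id}$ gives

$$\mathcal L\Psi=\Psi. \tag{12}$$

Comparing Taylor coefficients in (9) and (11) gives $v^\top(\Psi^tG)_lv=\binom{t+e-1}{e-1}$ for every $t$. So $\Psi$ has a Jordan block of size at least $e$ at the eigenvalue one.

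Let $\Theta=(\mathcal L+\Psi)/2$. Before the limit, its eigenvalues were $\frac12\big(\lambda+\frac{\alpha}{1+\alpha-\lambda}\big)$ with $|\lambda|\le1$, so $\rho(\Theta)\le1$. By (12), $\Theta$ satisfies (10), and $\mathcal L$ is the identity on the range of $\Psi$. That range contains the generalized eigenspace of $\Psi$ at one. Thus $\Theta$ also has a Jordan block of size at least $e$ at one.

*Step 4: counting cycles.* Call a family $(V_u)_u$ of subspaces of $\mathbb R^n$, indexed by classes, *invariant* if $B^{ij}_\mu V_{[i]}\subseteq V_{[j]}$ for all coefficients of $\mathcal L$ and $\Psi$. Take a maximal chain of invariant families

$$0=V^0\subsetneq V^1\subsetneq\dots\subsetneq V^s=(\mathbb R^n)_u .$$

Let $Q^a_u$ be the orthogonal projection onto $V^a_u\cap(V^{a-1}_u)^\perp$, and let $S_a=\{u:Q^a_u\ne0\}$. Each class belongs to at most $n$ of the sets $S_a$.

The space $\mathcal H$ is the direct sum of the spaces

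$$\mathcal H_{ab}=\{X:\ X_j=Q^a_{[j]}X_jQ^b_{[j]}\text{ for all }j\}.$$

The maps $\mathcal L,\Psi,\Theta$ send $\mathcal H_{ab}$ into the sum of the $\mathcal H_{a'b'}$ with $a'\le a$ and $b'\le b$. Denote their diagonal blocks by $\mathcal L_{ab},\Psi_{ab},\Theta_{ab}$. We establish two facts.

(i) *Each $\Theta_{ab}$ has bounded powers.* First consider $\Theta_{aa}$ on symmetric tuples. If its spectral radius is less than one, there is nothing to prove. Otherwise it equals one, and the Perron–Frobenius theorem for the positive semidefinite cone gives a nonzero $X\succeq0$ with $\Theta_{aa}X=X$.

By (10) for $\Theta$, the range of $X_j$ depends only on $[j]$. The fixed-point equation shows that $Q^a_{[j]}B^{ij}_\mu$ maps the range of $X_i$ into that of $X_j$. So $V^{a-1}+\operatorname{range}X$ is invariant, and by maximality it equals $V^a$. Hence $Q^a=(Q^a_{[j]})_j$ is dominated by a multiple of $X$, and $\Theta_{aa}^tQ^a$ is bounded in $t$.

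For general $a,b$, expand $\Theta_{ab}^t$ in products of coefficients. The Cauchy–Schwarz inequality bounds its norm by a constant times $(\operatorname{tr}\Theta_{aa}^tQ^a)^{1/2}(\operatorname{tr}\Theta_{bb}^tQ^b)^{1/2}$, with traces summed over modes. This proves (i).

(ii) *If $S_a\cap S_b$ contains no cycle of $H$, then $\Theta_{ab}$ is nilpotent.* Elements of $\mathcal H_{ab}$ are supported on the classes in $S_a\cap S_b$, and $\mathcal L$ moves along edges of $H$. So $\mathcal L_{ab}$ is nilpotent. By (12), $\Psi_{ab}=\mathcal L_{ab}^t\Psi_{ab}$ for every $t$, which forces $\Psi_{ab}=0$. This proves (ii).

By triangularity, $(z-\Theta)^{-1}$ is a finite sum over strictly decreasing chains of pairs $(a,b)$ in the product order. Each term is a product of the resolvents $(z-\Theta_{ab})^{-1}$ along the chain and of constant off-diagonal blocks. By (i), each resolvent has at most a simple pole at $z=1$. By (ii), a pole requires a cycle in $S_a\cap S_b$.

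Choose one such cycle for every pole on a chain. A class $u$ can be used only by pairs in $I_u\times I_u$, where $I_u=\{a:u\in S_a\}$ has at most $n$ elements. A chain contains at most $2n-1$ such pairs. By Definition 1, the chain has at most $d$ poles. Thus every Jordan block of $\Theta$ at one has size at most $d$. This contradicts $e>d$ and proves (7).

*Step 5: finite horizons.* Termwise comparison gives $\Gamma_k\preceq3G(1/k)$. For $\beta\le1$,

$$\sum_{t\ge m}(1+\beta)^{-t-1}\mathcal L^t\Pi\preceq\exp(-\beta m/4)\,G(\beta/2).$$

Take $\beta=C_1/m$, where $C_1\ge1$ is a large constant and $m\ge C_1$. By (8), the right side is at most $G(\beta)/2$, so $G(C_1/m)\preceq2\Gamma_m$. The lemma now follows from (7). We also obtain

$$c\,G(1/k)\preceq\Gamma_k\preceq3G(1/k),\qquad k\ge m_0. \tag{13}$$

■

**Proof:** (proof of Theorem 1) All $o(1)$ terms below are uniform over $A\in\mathcal S$. We use that the law of the switching signal is at most $1/\pi_{\min}$ times its stationary law.

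Put $\Lambda=T^{1/10}/\pi_{\min}$. Every admissible word of length $m+1$ has stationary probability at least $1/\Lambda$, so there are at most $\Lambda$ such words. When $w_t=w$, write $\Phi^w_j=A_{\phi_{t-1}}\cdots A_{\phi_{t-j}}$, with $\Phi_0^w=I$. Then

$$x_t=\Phi^w_mx_{t-m}+z_t,\qquad z_t=\sum_{j<m}\Phi^w_j\eta_{t-1-j}. \tag{14}$$

Given the switching signal, $z_t$ has covariance $\Sigma_w=\sum_{j<m}\Phi^w_j(\Phi^w_j)^\top$. Moreover,

$$\Gamma_{m,l}=\sum_{w\text{ ending in }l}\pi(w)\Sigma_w . \tag{15}$$

*Step 1: the lagged regressors.* Define

$$U_w=\sum_{m\le t\le T:\,w_t=w}x_{t-m}x_{t-m}^\top,\qquad V_i=\sum_{t\le T:\,\phi_t=i}x_tx_t^\top .$$

We claim that, with probability $1-o(1)$, every admissible $w$ with first letter $i$ satisfies

$$\tfrac1{16}\Gamma_{m,i}\preceq U_w\preceq V_i\preceq T^{d+2}\,\Gamma_{m,i}. \tag{16}$$

The middle inequality is immediate. Lemma 1 gives $\mathbb EV_i\preceq T\Gamma_{T,i}/\pi_{\min}\preceq CT^{d+1}\Gamma_{m,i}$. Markov's inequality for $\operatorname{tr}(\Gamma_{m,i}^{-1}V_i)$ then gives the last one.

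For the first, choose $t_0$ so that all entries of $P^{t_0}$ are at least $\pi_{\min}/2$. Cut $\{1,\dots,T\}$ into slots of length $t_0+2m$. Given the past, a slot ends with a prescribed admissible word of length $2m+1$ with probability at least $cT^{-1/5}$. There are at most $CT^{1/5}$ such words. By the Chernoff and union bounds, with probability $1-o(1)$ each has at least $\sqrt T$ disjoint occurrences. Condition on such a signal.

Fix $v$ with $v^\top\Gamma_{m,i}v=1$. By (15), some admissible $w'$ ending in $i$ has $v^\top\Sigma_{w'}v\ge1$. Join $w'$ to $w$ at their common letter $i$. At the middle time $s$ of each disjoint occurrence of this word, $x_s$ contributes to $U_w$. Given the noise before time $s-m$, the variable $v^\top x_s$ is Gaussian with variance at least one. It therefore lies in $[-1/2,1/2]$ with conditional probability at most $1/2$. Hence

$$\mathbb P\big[v^\top U_wv\le1/4\big]\le2^{-\sqrt T}.$$

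Take a union bound over $w$ and over a $T^{-d-2}$-net of the unit sphere of the norm $|\Gamma_{m,i}^{1/2}v|$. The net has at most $(3T^{d+2})^n$ points. The upper bound in (16) extends the estimate to $|U_w^{1/2}v|\ge1/4$ on the whole sphere. This proves (16).

*Step 2: the error formula.* Fix $l$, and put $\Gamma=\Gamma_{m,l}$ and $\zeta_t=\Gamma^{-1/2}z_t$. By (15), every admissible $w$ ending in $l$ satisfies

$$\Gamma^{-1/2}\Sigma_w\Gamma^{-1/2}\preceq\Lambda I,\qquad |\Gamma^{-1/2}\Phi^w_j|^2\le\Lambda\quad(j<m). \tag{17}$$

Let $E$ and $Z$ have columns $\eta_t$ and $\zeta_t$, for the times $t$ in (3). Let $Q$ be the orthogonal projection onto the row space of the regressors $x_{t-m}\mathbb 1\{w_t=w\}$, over all $w$. The first term in (14) is annihilated by $I-Q$. Eliminating the $F_w$ from (3) therefore gives

$$(\hat A_l-A_l)\Gamma^{1/2}=E(I-Q)Z^\top\big(Z(I-Q)Z^\top\big)^{-1} \tag{18}$$

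whenever the inverse exists.

Given the switching signal, $x_{t-m}$ is determined before $\eta_{t-j}$ for $0\le j\le m$. Apply Lemma 2 to each word, lag and noise coordinate, with $V=\Gamma_{m,i}/16$ and $\delta'=1/T$. There are at most $\Lambda n(m+1)=o(T)$ applications. Together with (16), they show that with probability $1-o(1)$,

$$\Big|\sum_{t:\,w_t=w}\eta_{t-j}x_{t-m}^\top U_w^{-1/2}\Big|_F^2\le C\log T\quad\text{for all }w,j.$$

Regressors for different words have disjoint supports. Summing over words and using (14) and (17), we obtain

$$|EQ|_F^2\le C\Lambda\log T,\qquad |ZQ|_F^2\le Cm^2\Lambda^2\log T. \tag{19}$$

*Step 3: concentration.* Let $Y_t=\mathbb 1\{\phi_t=l\}\zeta_t\zeta_t^\top-I$. By (17), $\mathbb E|Y_t|_F^2\le C\Lambda^2$.

By (15), the function $f(i)=\mathbb E[Y_t\mid\phi_{t-m}=i]$ has mean zero under $\pi$, and $0\preceq f(i)+I\preceq I/\pi_{\min}$. Geometric convergence of the chain gives a constant $\kappa<1$ with

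$$|\mathbb E\operatorname{tr}(Y_sY_t)|\le C\Lambda\kappa^{t-s-m},\qquad t\ge s+m.$$

Using Cauchy–Schwarz for the other pairs, we get $\mathbb E|\sum_tY_t|_F^2\le CTm\Lambda^2=o(T^2)$. With (19), this shows that with probability $1-o(1)$,

$$ZZ^\top\preceq2TI,\qquad Z(I-Q)Z^\top\succeq\tfrac T2I,\qquad |EQZ^\top|\le\sqrt T. \tag{20}$$

*Step 4: conclusion.* Apply Lemma 2 with $V=TI$, regressors $\zeta_t\mathbb 1\{\phi_t=l\}$ and noise $u^\top\eta_t$. Let $u$ range over a $1/2$-net of the unit sphere with at most $5^n$ points, and take $\delta'=\delta/(2\cdot5^n)$. On (20), outside an event of probability $\delta/2$,

$$|EZ^\top|^2\le12T\big(n\log3+2\log(2\cdot5^n/\delta)\big).$$

Substituting this and (20) into (18) proves (4). Apply (4) to all modes with $\delta/L$ in place of $\delta$. Lemma 1 and monotonicity give $\mathcal R_k\le C(1+k/m)^d\mathcal R_m$, which proves (5).

For ordinary LS, (16) and (20) give $T\Gamma/2\preceq V_l\preceq T^{d+2}\Gamma$. Lemma 2 with $V=T\Gamma/2$ then yields $|(\hat A^{\rm LS}_l-A_l)V_l^{1/2}|_F^2\le C\log T$ with probability $1-o(1)$. So $\mathcal R_m\le C\log T/T$, and the same comparison applies. ■

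**Proof:** (proof of Theorem 2) We use Le Cam's two-point method. Let $A^0$ be resettable and let $A^1$ be any system. Take $h=\lceil C\log T\rceil$, with $C$ depending on the reset word. With probability at least $7/8$, that word occurs in every window of $h$ consecutive times in $\{0,\dots,T\}$. On this event, under $A^0$, each state depends only on the last $h$ noise vectors.

Given the switching signal, the Kullback–Leibler divergence between the two trajectory laws is

$$\tfrac12\sum_{t=1}^T\mathbb E_{A^0}\big[|(A^0_{\phi_t}-A^1_{\phi_t})x_t|^2\,\big|\,\phi\big].$$

Apply Pinsker's inequality on the event above, and then Jensen's inequality over the signal. This bounds the total variation distance by

$$\mathrm{TV}\le\frac18+\frac12\max_l|A^0_l-A^1_l|\sqrt{\frac{T\operatorname{tr}\bar\Gamma_h(A^0)}{\pi_{\min}}}. \tag{21}$$

Suppose $\mathrm{TV}\le1/4$ and both $\Gamma_k(A^0)$ and $\Gamma_k(A^1)$ dominate a tuple $W\succeq0$. Put $\Delta^2=\sum_l|(A^0_l-A^1_l)W_l^{1/2}|_F^2$. By the triangle inequality, no estimate has $\mathcal R_k<\Delta^2/4$ for both systems. Every estimator therefore has $\mathcal R_k\ge\Delta^2/4$ with probability at least $3/8>\delta$ under one of them. If both systems lie in $\mathcal S$, then

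$$\mathcal R^*(T,k)\ge\Delta^2/4. \tag{22}$$

For $k\le\log T$, take $A^0=0$, $A^1_l=\epsilon I$ and $W=\Pi$, with $\epsilon^2=c/T$. Then (21) and (22) give (6).

For $\log T<k\le\sqrt T$, let $A$ be the witness. Since $G$ is rational, (13) shows that $\operatorname{tr}\bar\Gamma_k(A)$ has exact order $k^{e'}$ for an integer $e'\ge e$. It suffices to treat $e=e'$. Set

$$A^0=(1-\epsilon)A,\qquad A^1=(1-2\epsilon)A,\qquad \epsilon^2=\frac{c}{T\log^eT}.$$

Both systems are strictly stable. For small $c$, (21) gives $\mathrm{TV}\le1/4$. Also $(1-2\epsilon)^{2k}\ge1/2$, so we may take $W=\Gamma_k(A)/2$. Then

$$\Delta^2=\tfrac12\epsilon^2\big(\operatorname{tr}\bar\Gamma_{k+1}(A)-n\big)\ge c\,\epsilon^2k^e,$$

and (22) gives (6). ■

**Proof:** (proof of Theorem 3) The upper bound is (5). The lower bound for $k\le\log T$ was proved above without using a witness. For $\log T<k\le T$, put $a=(1-1/T)P_{11}^{-1/2}$ and $\epsilon^2=c/(T\log^{2n-1}T)$, and take

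$$A^0=(aJ,0,0,\dots),\qquad A^1=(aJ,\epsilon J,0,\dots).$$

For $A^0$ we have $\rho(\mathcal L)=(1-1/T)^2$. For $A^1$,

$$\rho(\mathcal L)=\rho\begin{pmatrix}a^2P_{11}&a^2P_{12}\\ \epsilon^2P_{21}&\epsilon^2P_{22}\end{pmatrix}=(1-1/T)^2+O(\epsilon^2)<1.$$

The system $A^0$ is resettable, and $\operatorname{tr}\bar\Gamma_h(A^0)\le Ch^{2n-1}$. So (21) gives $\mathrm{TV}\le1/4$ for small $c$.

Every nonzero product for $A^0$ is unchanged for $A^1$, so we may take $W=\Gamma_k(A^0)$. Runs of mode 1 followed by mode 2 give

$$\Delta^2\ge c\,\epsilon^2\sum_{1\le t<k}(1-1/T)^{2t}|J^{t+1}|_F^2\ge c\,\epsilon^2k^{2n-1}.$$

Now apply (22). ■

**Proof:** (proof of Theorem 4) By Theorem 2, it suffices to construct witnesses.

(a) Take a shortest directed cycle in the transition graph on the modes. It has no chords. It omits a mode, since otherwise the chain would be periodic. For $l$ on the cycle with successor $l'$, set $A_l=P_{ll'}^{-1/2}J$. Set the other matrices to zero.

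This system is resettable, and an admissible word has a nonzero product only if it follows the cycle. By (2), $\operatorname{tr}\bar\Gamma_k\asymp\sum_{t<k}|J^t|_F^2\asymp k^{2n-1}$. If one class lies on every cycle of $H$, Definition 1 gives $d=2n-1$.

(b) The columns of $P$ have distinct supports. Modes $1,\dots,L-1$ have loops, and every cycle meets one of them. Thus $d=(2n-1)(L-1)$.

Set $A_L=0$. For $l<L$, set $A_l=P_{ll}^{-1/2}J$ if $l$ is odd and $A_l=P_{ll}^{-1/2}J^\top$ if $l$ is even. Admissible words with nonzero product have the form $1^{t_1}\cdots(L-1)^{t_{L-1}}$. There are polynomially many of each length, and each contributes polynomially to (2). So $A\in\mathcal S$.

If all $t_l\ge1$, the corner entries of the nonnegative factors show that the word contributes at least $c\prod_l\binom{t_l}{n-1}^2$. Summing over $t_l\le k/L$ gives $\operatorname{tr}\bar\Gamma_k\ge ck^d$ for large $k$.

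(c) Choose cycles $\mathcal C_1,\dots,\mathcal C_s$ and integers $b_a\ge1$. For $a<s$, choose a shortest walk $\mathcal W_a$ of positive length from $\mathcal C_a$ to $\mathcal C_{a+1}$. At each vertex, reserve $b_a$ coordinates of $\mathbb R^n$ for each $\mathcal C_a$ through it, and one coordinate for each $\mathcal W_a$ having it as an interior vertex. Assume that at most $n$ coordinates are needed at every vertex.

The matrix of an edge maps the coordinates at its tail to those at its head, as follows.

- If $l$ lies on $\mathcal C_a$ with successor $l'$, its block between the $\mathcal C_a$-coordinates is $P_{ll'}^{-1/2}J_{b_a}$.
- The edges of $\mathcal W_a$ carry the first $\mathcal C_a$-coordinate, through the coordinates reserved for $\mathcal W_a$, to the last $\mathcal C_{a+1}$-coordinate, with weight one.
- All other entries are zero.

The system is block triangular in the order $\mathcal C_1,\mathcal W_1,\mathcal C_2,\dots$. The graph is not a single cycle, so a closed walk through all its edges leaves each $\mathcal C_a$. The product along this walk is strictly block triangular, and some power of it vanishes. Thus the system is resettable.

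An admissible product is a sum over routes through these groups of coordinates. A route and its word are determined by the starting position and the time spent in each group, so there are polynomially many routes of each length. Along a route, the squared weights $P_{ll'}^{-1}$ cancel the transition probabilities up to a bounded factor. By Cauchy–Schwarz, (2) grows polynomially, so $A\in\mathcal S$.

Now fix a starting vertex on $\mathcal C_1$ and a final vertex on $\mathcal C_s$. Consider the routes between them that spend $t_a\le k/(2s)$ steps on $\mathcal C_a$. Each $t_a$ ranges over a residue class modulo the length of $\mathcal C_a$. Such a route contributes at least $c\prod_a\binom{t_a}{b_a-1}^2$ to (2). These contributions can be added even when routes share a word, because all entries are nonnegative. We obtain a witness of order

$$e=\sum_a(2b_a-1).$$

For the complete graph with loops, take the $q$ loops with $b_a=n$. The connecting walks are single edges, so $e=(2n-1)q=d$.

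For a general graph, we may assume $(2n-1)\nu>5q^2$, since otherwise (a) suffices. As $\nu\le q$, this implies $n>q$. The linear program defining $\nu$ has $q$ constraints, so it has an optimal solution with weights $\lambda_a$ on at most $q$ cycles. Put $b_a=\lfloor(n-q)\lambda_a\rfloor$ and discard the cycles with $b_a=0$. Each vertex needs at most $(n-q)+(q-1)$ coordinates, and

$$e\ge2(n-q)\nu-3q\ge(2n-1)\nu-5q^2 .$$

■
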